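# ON NEWTON'S METHOD AND REGULARIZATION BY NOISE

Claude

*Autonomous unpublished manuscript*

We show that noise raises the order of Newton's method for differential equations. For an Itô equation with a bounded drift that is only Lipschitz, and a uniformly elliptic diffusion coefficient of class $C_b^{1,1}$, the iterates converge almost surely with R-order two. For additive fractional Brownian noise of index $H$ and a bounded drift of class $C^s$, where $\max\{0,1-\frac1{2H}\}<s<2$, Steffensen's form of the method converges almost surely, from every $\frac12$-Hölder starting path, with R-order $\min\{2,s+\frac1{2H}\}$. This exponent is best possible in the estimate for one step.

## 1. INTRODUCTION

We are concerned with the stochastic differential equation

$$dX=b(t,X)\,dt+\sigma(X)\,dW,\qquad X(0)=x\in\mathbb R^d,\quad 0\le t\le1. \tag{1}$$

Newton's method replaces (1) by a sequence of linear equations, namely $X_{n+1}(0)=x$ and

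$$dX_{n+1}=\big[b(t,X_n)+\nabla b(t,X_n)(X_{n+1}-X_n)\big]dt+\big[\sigma(X_n)+\nabla\sigma(X_n)(X_{n+1}-X_n)\big]dW. \tag{2}$$

The general theory ties the order of the method to the smoothness of the derivative. A Lipschitz derivative gives order 2, and a Hölder derivative of exponent $p$ gives order $1+p$. Argyros [2] treats the second case by the nondiscrete induction of Potra and Pták [14], with a differential equation as his main example. Without noise the exponent $1+p$ is the true one, and for a Lipschitz drift a step may fail to reduce the error at all (Example 1). For (2) itself, Kawabata and Yamada [9] proved convergence when the coefficients have bounded continuous derivatives. Amano [1] obtained a probabilistic second-order estimate for scalar equations with twice differentiable coefficients.

Here we show that the noise supplies the missing smoothness. For a bounded drift we prove the following:

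(i) if $W$ is a Brownian motion, $b$ is Lipschitz and $\sigma\in C_b^{1,1}$ is uniformly elliptic, then the error of (2) is almost surely at most $\exp(-2^{\,n-n_0})$ from some random index $n_0$ on;

(ii) if $\sigma=I$, $W$ is a fractional Brownian motion of index $H$, and $b$ is of class $C^s$, $0<s<2$, with

$$\kappa:=s+\frac1{2H}>1, \tag{3}$$

then the method with difference quotients in place of $\nabla b$ converges globally, almost surely, with R-order $\rho=\min\{2,\kappa\}$;

(iii) the exponent $\rho$ cannot be raised in the one-step estimate behind (ii).

Thus Brownian noise gives order $1+s$ for every $s$-Hölder drift, $0<s\le1$, even a nowhere differentiable one. Without noise such an equation may have infinitely many solutions.

That noise restores uniqueness is well known, from the work of Veretennikov [15], Davie [6], Catellier and Gubinelli [4] and Galeati and Gerencsér [8]. Condition (3) is the uniqueness condition of [4]. Noise is also known to improve time-stepping schemes [5]. Our Lemmas 5 and 6 are variants of the averaging estimates in these papers, and Lemma 2 is the nonlinear Young inequality of [4]. The proofs use a one-scale form of stochastic sewing [11], the conditional regularity used in [8], and the freezing of coefficients in [7]. We give them because we need weights, stopping times and losses that are only logarithmic.

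For additive noise and large $\kappa$, the estimates of [4] make the underlying operator smooth, and local convergence could be read off from the classical theory. Our interest is in the range $1<\kappa\le2$ and in multiplicative noise. We know of no earlier order of convergence above 1 for a Newton-type method for (1) with a general Lipschitz or Hölder drift. We do not treat Hölder drift and multiplicative noise together.

We close with two examples. The first removes the noise. The second shows that the iteration, discretized with $N$ time steps, needs only $O(\log\log N)$ rounds.

## 2. PRELIMINARIES

Throughout, $b$ is bounded, Borel and *of class $C^s$* for some $s\in(0,2)$. For $s\le1$ this means that $|b(t,y)-b(t,y')|\le L|y-y'|^s$. For $s>1$ it means that $\nabla b$ is bounded and satisfies this condition with exponent $s-1$. We put $\bar s=\min\{s,1\}$ and often omit the argument $t$. The letters $C,c$ denote positive constants that may change from line to line.

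Let $b=\sum_{j\ge0}b_j$ be the Littlewood–Paley decomposition in the space variable. It converges uniformly, and $|\nabla^kb_j|\le C2^{j(k-s)}$ for $k\le4$. A *block of order $j$* is a component $g$ of $c\,2^{j(s-k)}\nabla^kb_j$, $k\le3$, where $c$ is fixed so that $|g|\le1$. Then $|\nabla g|\le C2^j$. If $j\ge1$ and $G$ is a centred Gaussian vector with covariance at least $vI$, then by [3, Lemma 2.4]

$$|\mathbb E\,g(t,y+G)|\le C\exp(-c\,4^jv). \tag{4}$$

The noise $W$ is a $d$-dimensional fractional Brownian motion of index $H\in(0,1)$, so that $H=\frac12$ gives Brownian motion. We write $(\mathcal F_t)$ for its augmented filtration and $\mathbb E_u=\mathbb E(\,\cdot\mid\mathcal F_u)$. For $u<t$ the vector $W(t)-\mathbb E_uW(t)$ is Gaussian and independent of $\mathcal F_u$. Its covariance lies between $c(t-u)^{2H}I$ and $(t-u)^{2H}I$ (see [13]).

As in [14], we measure convergence by a function $\omega$ and its iterates $\omega^{(n)}$.

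**LEMMA 1.** *Let $\omega(r)=Cr^\rho|\log r|^\nu$, where $\rho>1$ and $\nu\ge0$. For small $r>0$ the function $\omega$ is increasing, $\omega(r)\le r/2$, and $\omega^{(n)}(r)\le r^{\rho^n/2}$ for all $n\ge0$.*

PROOF: Only the last claim needs proof. Put $\ell_n=|\log\omega^{(n)}(r)|$. For small $r$ we have $\ell_{n+1}\ge\rho(1-\ell_n^{-1/2})\ell_n\ge\frac{1+\rho}2\ell_n$. Hence $\sum\ell_n^{-1/2}\le\frac12$ for small $r$, and so $\ell_n\ge\frac12\rho^n\ell_0$. ■

For an interval $I\subset[0,1]$ let

$$\|f\|_I=\sup_I|f|+\sup_{u,v\in I,\ u<v}\frac{|f(v)-f(u)|}{(v-u)^{1/2}},\qquad\|f\|=\|f\|_{[0,1]}.$$

Let $E$ be the Banach space of paths in $\mathbb R^d$ with $\|f\|<\infty$. For a bounded Borel function $Q$ on $[0,1]$ and $0\le\theta\le\frac12$ put

$$N_\theta(Q)=\sup_I|I|^{-1/2-\theta}\Big|\int_IQ\,dt\Big|.$$

We write $\int Q$ for the primitive of $Q$ that vanishes at $0$. Then

$$\Big\|\int Q\Big\|\le2N_0(Q)\le2N_\theta(Q),\qquad N_\theta(Q)\le N_0(Q)^{1-2\theta}(\sup|Q|)^{2\theta}. \tag{5}$$

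**DEFINITION 1:** We say that $Q$ is *$(M,\theta)$-dominated by $f$* if $|\int_IQ\,dt|\le M|I|^{1/2+\theta}\|f\|_I$ for every interval $I$.

**LEMMA 2.** *Let $B$ be a ball centred at $0$, and let $G$ be bounded and Borel on $[0,1]\times B$ and continuous in its second variable. Suppose that $0<\theta\le\frac12$ and*

$$N_\theta\big(G(\cdot,y)-G(\cdot,y')\big)\le M|y-y'|,\qquad y,y'\in B.$$

*If $f$ takes values in $B$ and $\|f\|<\infty$, then $G(\cdot,f)-G(\cdot,0)$ is $(CM/\theta,\theta)$-dominated by $f$. In particular, for a matrix function $Q$, the product $Qf$ is $(CN_\theta(Q)/\theta,\theta)$-dominated by $f$.*

PROOF: Divide $I$ into $2^k$ equal parts, and let $t_k$ be the left end of the part containing $t$. Put $S_k=\int_I\big(G(t,f(t_k))-G(t,0)\big)dt$. Then

$$|S_0|\le M|I|^{1/2+\theta}\|f\|_I,\qquad|S_{k+1}-S_k|\le2^kM\|f\|_I\,(2^{-k-1}|I|)^{1+\theta}.$$

Sum over $k$ and use dominated convergence. ■

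**LEMMA 3.** *Given $M,\theta>0$, there is an equivalent norm $\|\cdot\|_*$ on $E$ such that $\|\int Q\|_*\le\frac15\|f\|_*$ whenever $Q$ is $(M,\theta)$-dominated by $f\in E$.*

PROOF: Divide $[0,1]$ into consecutive equal intervals $I_1,\dots,I_m$ and put $\|f\|_*=\max_i2^{-i}\|f\|_{I_i}$. Then

$$\Big\|\int Q\Big\|_{I_i}\le Mm^{-\theta}\Big(\|f\|_{I_i}+\sum_{l\le i}\|f\|_{I_l}\Big)\le3Mm^{-\theta}\,2^i\|f\|_*.$$

Now take $m$ large. ■

**LEMMA 4.** *Let $\gamma$ be a progressively measurable process with $|\gamma|\le1$. Let $0<\tau\le1$, and suppose that $|\mathbb E_{t-\tau}\gamma(t)|\le\eta$ for $t\ge\tau$. Then for $u<v$ and $\lambda\ge1$,*

$$\mathbb P\Big(\Big|\int_u^v\gamma\,dt\Big|>\eta(v-u)+9\lambda\sqrt{\tau(v-u)}\Big)\le4\exp(-\lambda^2).$$

PROOF: We may assume that $v-u>\tau$. Cut $[u,v]$ into $m\le2(v-u)/\tau$ consecutive intervals $I_i$ of length $\tau$, the last possibly shorter. Let $\xi_i=\int_{I_i}\gamma\,dt$. Then $|\xi_1|\le\sqrt{\tau(v-u)}$, and $|\mathbb E_{u+(i-2)\tau}\xi_i|\le\eta|I_i|$ for $i\ge2$. The variables $\xi_i-\mathbb E_{u+(i-2)\tau}\xi_i$ with even $i$ are martingale differences bounded by $2\tau$, and so are those with odd $i$. By Azuma's inequality, each of the two sums exceeds $4\lambda\sqrt{\tau(v-u)}$ in modulus with probability at most $2\exp(-\lambda^2)$. ■

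For a continuous process $f$ and a stopping time $T\le1$, write $f^T(t)=f(t\wedge T)$ and

$$[f]_m=\|f(0)\|_{L^m}+\sup_{u<v}\frac{\|f(v)-f(u)\|_{L^m}}{(v-u)^{1/2}}.$$

Kolmogorov's criterion gives $\|\sup|f|\|_{L^4}\le C[f]_4$.

**LEMMA 5.** *Let $H=\frac12$ and $dY=\beta\,dt+\Sigma\,dW$, where $\|\beta(t)\|_{L^4}\le M$ and $[\Sigma]_4\le M$. Let $T\le1$ be a stopping time and $f$ a continuous adapted real process. Suppose that $[f^T]_4\le1$, and that $|f|\le1$ and $\Sigma\Sigma^\top\ge M^{-1}I$ on $[0,T]$. Then every block $g$ of order $j$ satisfies*

$$\Big[\int_0^{\cdot\wedge T}g(t,Y)f\,dt\Big]_4\le C(1+j)2^{-j},$$

*where $C$ depends only on $M$, $b$ and $d$.*

PROOF: We may assume that $j$ is large. Put $\tau=\Lambda j4^{-j}$, with $\Lambda$ a large constant. For $t\ge\tau$ write $t'=t-\tau$ and

$$\tilde Y(t)=Y(t')+\Sigma(t')\big(W(t)-W(t')\big),\qquad\gamma(t)=1_{\{t'<T\}}f(t')\,g(t,\tilde Y(t)).$$

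Put $\gamma(t)=0$ for $t<\tau$. By (4), $|\mathbb E_{t'}\gamma(t)|\le C2^{-j}$. Lemma 4 therefore gives

$$\Big\|\int_u^v\gamma\,dt\Big\|_{L^4}\le C2^{-j}(v-u)+C\sqrt{\tau(v-u)}.$$

It remains to compare $\gamma$ with $1_{\{t<T\}}g(t,Y)f$. The times in $[0,\tau]\cup[T,T+\tau]$ contribute at most $C\min\{\tau,v-u\}\le C\sqrt{\tau(v-u)}$. At all other times the difference is at most

$$|f^T(t)-f^T(t')|+C2^j|Y(t)-\tilde Y(t)|.$$

The Burkholder–Davis–Gundy inequality gives $\|Y(t)-\tilde Y(t)\|_{L^4}\le C\tau$. So the last display has $L^4$ norm at most $\sqrt\tau+C2^j\tau\le Cj2^{-j}$. ■

When $\sigma=I$ and (3) holds, equation (1) has an adapted solution $X=W+\phi$. See [8] for $s<1$; the case $s\ge1$ is classical.

**LEMMA 6.** *Let $\sigma=I$, assume (3), and put $a=\frac12+\frac1{4H}$. Almost surely, for every $R$ there is $K$ such that*

$$N_0\big(\nabla^kb_j(\cdot,X+y)\big)\le K(1+j)^a\,2^{j(k-\kappa)},\qquad j\ge0,\quad k\le3,\quad|y|\le R.$$

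PROOF: Let $g$ be a block of large order $j$, and put $\tau=\Lambda j^{1/(2H)}2^{-j/H}$. For $t\ge\tau$ let $t'=t-\tau$. Since $\phi$ is Lipschitz,

$$\mathbb E_{t'}|\phi(t)-\mathbb E_{t'}\phi(t)|\le2\int_{t'}^t\mathbb E_{t'}\big|b(u,X(u))-b\big(u,\mathbb E_{t'}W(u)+\phi(t')\big)\big|\,du\le C\tau^{1+H\bar s}.$$

Replace $\phi(t)$ by $\mathbb E_{t'}\phi(t)$ and apply (4) to $W(t)-\mathbb E_{t'}W(t)$. For $\Lambda$ large this gives

$$|\mathbb E_{t'}g(t,X(t)+y)|\le C\exp(-c\Lambda^{2H}j)+C2^j\tau^{1+H\bar s}\le C2^{-j/(2H)}.$$

The last step uses $1-\bar s<\frac1{2H}$.

Let $u,v$ run over $\tau\mathbb Z\cap[0,1]$, and let $y$ run over a grid of mesh $2^{-j-j/(2H)}$ in the ball $|y|\le j$. There are at most $2^{Cj}$ such triples. Apply Lemma 4 with $\lambda$ a large multiple of $\sqrt j$. By the Borel–Cantelli lemma, almost surely for all large $j$,

$$\Big|\int_u^vg(t,X+y)\,dt\Big|\le Cj^a2^{-j/(2H)}\sqrt{v-u}$$

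for all these triples and all blocks of order $j$. Passing to arbitrary $u,v$ costs at most $C\sqrt{\tau(v-u)}$. Passing to arbitrary $y$ with $|y|\le j-1$ costs at most $C2^{-j/(2H)}(v-u)$. The finitely many remaining values of $j$ are absorbed in $K$. ■

## 3. MAIN RESULTS

For a Lipschitz drift, $\nabla b$ denotes any bounded Borel function that equals the space derivative almost everywhere.

**THEOREM 1.** *Let $W$ be a Brownian motion, and let $b$ be bounded and Lipschitz in the space variable, uniformly in $t$. Let $\sigma$ be bounded, with a bounded Lipschitz derivative and $\sigma\sigma^\top\ge cI$. Let $X_0$ be a continuous adapted process with $\sup_t\mathbb E|X_0(t)|^8<\infty$. Then almost surely there is $n_0$ such that the iterates (2) satisfy*

$$\sup_{0\le t\le1}|X_{n_0+n}(t)-X(t)|\le\exp(-2^n),\qquad n=0,1,2,\dots$$

PROOF: Put $z_n=X_n-X$. Then $z_{n+1}(0)=0$ and

$$dz_{n+1}=\big[\nabla b(X_n)z_{n+1}+P_n\big]dt+\big[\nabla\sigma(X_n)z_{n+1}+P_n'\big]dW. \tag{6}$$

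Here $P_n=b(X_n)-b(X)-\nabla b(X_n)z_n$, and $P_n'$ is the same expression for $\sigma$. We have $|P_n|+|P_n'|\le C|z_n|$ and $|P_n'|\le C|z_n|^2$.

*Step 1: convergence.* The Burkholder–Davis–Gundy and Gronwall inequalities give

$$\mathbb E|z_{n+1}(t)|^8\le C\int_0^t\mathbb E|z_n(u)|^8\,du.$$

Hence $\mathbb E|z_n(t)|^8\le C^{n+1}/n!$. Using (6) again, we obtain

$$[z_n^T]_8\le C4^{-n}\quad\text{for all }n\ge1\text{ and all stopping times }T\le1. \tag{7}$$

For $n\ge2$ the diffusion coefficient of $X_n$ is

$$\Sigma_n=\sigma(X_{n-1})+\nabla\sigma(X_{n-1})(z_n-z_{n-1}).$$

By (7) and Hölder's inequality, $[\Sigma_n]_4$ is bounded uniformly in $n$. So is the $L^4$ norm of the drift of $X_n$. Moreover, $|\Sigma_n-\sigma(X)|\le C(|z_n|+|z_{n-1}|)$.

*Step 2: the quadratic estimate.* We claim that there is $r_*>0$ with the following property. Let $n\ge2$ and $0<\varepsilon\le r_*$, and let $T$ be a stopping time such that

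$$|z_{n-1}|\le r_*\ \text{ and }\ |z_n|\le\varepsilon\ \text{ on }[0,T],\qquad[z_n^T]_4\le\varepsilon. \tag{8}$$

Then

$$[z_{n+1}^T]_4\le C\varepsilon^2|\log\varepsilon|^2, \tag{9}$$

with $C$ independent of $n$, $\varepsilon$ and $T$.

For small $r_*$, Step 1 shows that the processes $Y_\xi=X+\xi z_n$, $0\le\xi\le1$, satisfy the hypotheses of Lemma 5 with a common $M$. Let $P_{n,j}$ be $P_n$ with $b_j$ in place of $b$. It has the two representations

$$P_{n,j}=\int_0^1\big(\nabla b_j(Y_\xi)-\nabla b_j(Y_1)\big)z_n\,d\xi=-\int_0^1\xi\,\nabla^2b_j(Y_\xi)[z_n,z_n]\,d\xi.$$

Apply Lemma 5, with $s=1$, to both. In the first, take for $f$ the components of $z_n/\varepsilon$. In the second, take the components of $z_n\otimes z_n/(2\varepsilon^2)$. This gives

$$\Big[\int_0^{\cdot\wedge T}P_{n,j}\,dt\Big]_4\le C(1+j)\min\{2^{-j}\varepsilon,\ \varepsilon^2\}. \tag{10}$$

The partial sums of $\sum\nabla b_j$ are uniformly bounded and converge to $\nabla b$ outside a Lebesgue null subset of $[0,1]\times\mathbb R^d$. Before time $T$, the process $X_n$ has bounded coefficients and is uniformly elliptic. By Krylov's estimate [10, Chapter 2], it almost surely spends no time in that null set before $T$. We may therefore sum (10) over $j$, and obtain

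$$\Big[\int_0^{\cdot\wedge T}P_n\,dt\Big]_4\le C\varepsilon^2|\log\varepsilon|^2.$$

Also $|P_n'|\le C\varepsilon^2$ on $[0,T]$. Stop (6) at $T$. The Burkholder–Davis–Gundy and Gronwall inequalities bound first $\sup_t\|z_{n+1}^T(t)\|_{L^4}$, and then the increments of $z_{n+1}^T$. This proves (9).

*Step 3: induction.* Let $\omega(r)=r^2|\log r|^3$ and fix a small $r>0$. By (7) we can choose $m\ge2$ with two properties. First, $[z_m^T]_4\le r$ for all $T$. Second, the stopping time

$$T_m=1\wedge\inf\{t:\ \max(|z_{m-1}(t)|,|z_m(t)|)\ge r\}$$

satisfies $\mathbb P(T_m<1)\le r$. For $n\ge m$ put

$$\varepsilon_n=\omega^{(n-m)}(r),\qquad T_{n+1}=T_n\wedge\inf\{t:\ |z_{n+1}(t)|\ge\varepsilon_{n+1}\}.$$

For small $r$, the right side of (9) with $\varepsilon=\varepsilon_n$ is at most $\varepsilon_{n+1}$. By induction, (8) then holds with $\varepsilon=\varepsilon_n$ for every $n\ge m$ and every stopping time $T\le T_n$. From (9) and the inequalities of Kolmogorov and Chebyshev,

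$$\mathbb P(T_{n+1}<T_n)\le C|\log\varepsilon_n|^{-4}.$$

Lemma 1 gives $|\log\varepsilon_n|\ge2^{n-m-1}|\log r|$. So all the $T_n$ equal 1, except on an event of probability at most $r+C|\log r|^{-4}$. Off that event, $\sup|z_n|\le\varepsilon_n\le\exp(-2^{n-m})$ for all $n\ge m$. Letting $r\to0$ finishes the proof. ■

From now on $\sigma=I$ and (3) holds. Writing $X=W+\phi$ turns (1) into the equation $F(\phi)=0$ in $E$, where

$$F(\psi)=\psi-x-\int b(W+\psi).$$

Let $e_1,\dots,e_d$ be the standard basis. Let $J_\delta(t,y)$ be the matrix with columns $\delta^{-1}\big(b(t,y+\delta e_i)-b(t,y)\big)$. Steffensen's form of Newton's method is

$$\phi_{n+1}=x+\int\big[b(W+\phi_n)+J_{\delta_n}(W+\phi_n)(\phi_{n+1}-\phi_n)\big],\qquad\delta_n=\|F(\phi_n)\|. \tag{11}$$

We set $\phi_{n+1}=\phi_n$ if $\delta_n=0$. Each step is a linear differential equation with bounded coefficients. The method needs no knowledge of $s$ or $H$, and the iterates need not be adapted.

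**THEOREM 2.** *Let $\sigma=I$, and let $b$ be bounded and of class $C^s$, with $0<s<2$ and $\kappa>1$. Put $\rho=\min\{2,\kappa\}$. Put $\nu=5$ if $\kappa\le2$ and $\nu=0$ if $\kappa>2$.*

*For almost every path of $W$ there are $C$, $r_0>0$ and $n_0$ such that, with $\omega(r)=Cr^\rho|\log r|^\nu$, the following hold for every $\phi_0\in E$:*

*(a) $\|\phi_{n_0}-\phi\|\le r_0$;*

*(b) if $\|\phi_n-\phi\|\le r_0$, then $\|\phi_{n+1}-\phi\|\le\omega(\|\phi_n-\phi\|)$;*

*(c) the iterates (11) satisfy the a priori and a posteriori estimates*

$$\|\phi_{n_0+n}-\phi\|\le\exp(-\rho^n)\quad(n\ge0),\qquad\|\phi_{n+1}-\phi\|\le\omega\big(2\|\phi_{n+1}-\phi_n\|\big)\quad(n\ge n_0).$$

PROOF: Fix a path for which Lemma 6 holds, and fix $R$. Constants may depend on both. For $0<\theta\le\frac12$ put

$$A_j(\theta)=\theta^{-1}(1+j)^a\,2^{j(\theta/H-\kappa)}.$$

Let $k\le2$ and $\sup|z|\le R+1$. By (5) and Lemmas 6 and 2,

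$$\nabla^kb_j(X+z)-\nabla^kb_j(X)\ \text{ is }\ \big(C2^{j(k+1)}A_j(\theta),\theta\big)\text{-dominated by }z. \tag{12}$$

Consequently

$$N_\theta\big(\nabla^kb_j(X+z)\big)\le C2^{jk}A_j(\theta)\,(1+2^j\|z\|). \tag{13}$$

Fix $\theta_0\in(0,\frac12]$ with $\theta_0<H(\kappa-1)$, so that $\sum2^jA_j(\theta_0)<\infty$.

*Step 1: the residual measures the error.* Let $\|z\|\le R$. Summing (12) with $k=0$ shows that $b(X+z)-b(X)$ is $(C,\theta_0)$-dominated by $z$. Since $F(\phi+z)=z-\int\big(b(X+z)-b(X)\big)$, Lemma 3 gives

$$c\|z\|\le\|F(\phi+z)\|\le C\|z\|. \tag{14}$$

*Step 2: the difference quotient.* Let $\|z\|\le R$, and let $\delta>0$ be any number with $\|z\|\le C\delta$. Put $J=J_\delta(X+z)$. We claim that $N_{\theta_0}(J)\le C$. This is clear for $\delta>1$, since $|J|\le C/\delta$.

For $\delta\le1$, let $J^j$ be the difference quotient of $b_j$, so that $J=\sum J^j$. If $2^j\delta\le1$, write the $i$th column of $J^j$ as $\int_0^1\partial_ib_j(X+z+\xi\delta e_i)\,d\xi$ and use (13) with $k=1$. If $2^j\delta>1$, apply (13) with $k=0$ to each of the two terms of the quotient. In both cases

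$$N_\theta(J^j)\le C2^jA_j(\theta). \tag{15}$$

The claim follows. By Lemma 2, $Jf$ is $(C,\theta_0)$-dominated by $f$ for every $f\in E$.

*Step 3: contraction.* By (14), Step 2 applies with $\delta=\|F(\phi+z)\|$. One step of (11) leads from $\phi+z$ to $\phi+z^+$, where

$$z^+=\int\big(b(X+z)-b(X)\big)+\int J(z^+-z). \tag{16}$$

Choose the norm of Lemma 3 for the larger of the domination constants in Steps 1 and 2. Then $\|z^+\|_*\le\frac15\|z\|_*+\frac15(\|z^+\|_*+\|z\|_*)$, that is,

$$\|z^+\|_*\le\tfrac12\|z\|_*\qquad\text{whenever }\|z\|\le R. \tag{17}$$

*Step 4: arbitrary starting paths.* Let $z\in E$ be arbitrary and $\delta=\|F(\phi+z)\|$. If $\delta\le1$, then $\|z\|\le1+4\sup|b|$, and (17) for this radius bounds $\|z^+\|$.

If $\delta>1$, then $|J|\le C/\delta$, and $D=z^+-z$ solves $D=-F(\phi+z)+\int JD$. Gronwall's inequality gives $\sup|D|\le C\delta$. Hence $|JD|\le C$, and (16) again bounds $\|z^+\|$.

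So all the errors with $n\ge1$ lie in a ball whose radius does not depend on $\phi_0$. Applying (17) with this radius proves (a), for any prescribed $r_0$.

*Step 5: the order.* Let $z$ and $\delta$ be as in Step 2, with $\delta\le\frac12$, and put $P=b(X+z)-b(X)-Jz$. By (16), $z^+-\int Jz^+=\int P$. Lemma 3 then gives $\|z^+\|\le C\|\int P\|$. Write $P=\sum P_j$, where $P_j$ is formed from $b_j$. For the $j$th term we take $\theta=1/(j+2)$, so that

$$\theta^{-1}A_j(\theta)\le C(1+j)^{a+2}2^{-j\kappa}.$$

If $2^j\delta>1$, then (12), (15) and Lemma 2 give

$$\Big\|\int P_j\Big\|\le C(1+j)^{a+2}2^{-j\kappa}\,2^j\delta.$$

If $2^j\delta\le1$, put $p_{i,\xi}=(1-\xi)z+\xi\delta e_i$, and let $z^i$ be the $i$th coordinate of $z$. Then

$$P_j=-\sum_{i=1}^d\int_0^1\!\!\int_0^1\nabla\partial_ib_j\big(X+\xi z+\xi'p_{i,\xi}\big)\,p_{i,\xi}\,z^i\,d\xi'\,d\xi.$$

Here $\|\xi z+\xi'p_{i,\xi}\|\le C\delta$ and $\|p_{i,\xi}z^i\|\le C\delta^2$. By (13) with $k=2$ and Lemma 2,

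$$\Big\|\int P_j\Big\|\le C(1+j)^{a+2}2^{-j\kappa}\,(2^j\delta)^2.$$

Altogether,

$$\Big\|\int P\Big\|\le C\sum_{j\ge0}(1+j)^{a+2}2^{-j\kappa}\min\{2^j\delta,(2^j\delta)^2\}\le C\delta^\rho|\log\delta|^\nu. \tag{18}$$

Indeed, the sum is $O(\delta^2)$ if $\kappa>2$. If $1<\kappa\le2$, it is $O(\delta^\kappa|\log\delta|^{a+3})$, and in this case $a<\frac32$. Together with (14), this proves (b).

Finally, take $r_0\le\exp(-2)$ so small that Lemma 1 applies on $(0,3r_0]$. This gives the first estimate in (c). The second follows because $\omega(r)\le r/2$ implies

$$\|\phi_n-\phi\|\le2\|\phi_{n+1}-\phi_n\|\le3r_0,\qquad n\ge n_0.\qquad■$$

The exponent in (b) cannot be raised, even if the new error is measured at a single time.

**THEOREM 3.** *Let $s>0$, $1<\kappa<2$, $d=3$ and $x=0$. There are a bounded autonomous drift of class $C^s$ and numbers $\varepsilon_k\to0$ with the following property. With positive probability, for infinitely many $k$, the step (11) from $\phi_0=\phi+\varepsilon_ke_1$ satisfies*

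$$|\phi_1(1)-\phi(1)|\ge\varepsilon_k^{\,\kappa}/|\log\varepsilon_k|.$$

PROOF: Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and put

$$b(y)=(0,\beta(y_1)),\qquad\beta(y_1)=\sum_{l\ge1}l^{-2}\lambda_l^{-s}\exp(i\lambda_ly_1),\qquad\lambda_l=2^{\,l!}.$$

The $l$th term has $C^s$ norm at most $Cl^{-2}$, so $b$ is of class $C^s$. The first coordinate of $X$ is the first coordinate $w$ of $W$.

Let $\varepsilon=\varepsilon_k=\pi/\lambda_k$ and $\delta=\|F(\phi_0)\|$. The first coordinate of $F(\phi_0)$ is $\varepsilon$. With (14) this gives $\varepsilon\le\delta\le C\varepsilon$, where $C$ is random. By (16), the first coordinate of $\phi_1-\phi$ vanishes, and its complex coordinate at time 1 is

$$\sum_ll^{-2}\lambda_l^{-s}\,m(\lambda_l)\,U(\lambda_l), \tag{19}$$

where

$$U(\lambda)=\int_0^1\exp(i\lambda w)\,dt,\qquad m(\lambda)=\exp(i\lambda\varepsilon)-1-\frac\varepsilon\delta\exp(i\lambda\varepsilon)\big(\exp(i\lambda\delta)-1\big).$$

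We have $|m(\lambda)|\le\min\{4,C\lambda^2\varepsilon^2\}$ and $\operatorname{Re}m(\lambda_k)\le-2$. Since $\kappa<2$, the terms of (19) with $l\ne k$ contribute at most

$$C\lambda_k^{2/k-2}+C\lambda_k^{-s(k+1)}=o(k^{-2}\lambda_k^{-\kappa}).$$

It remains to bound $U(\lambda_k)$ from below. For $\lambda\ge1$,

$$\mathbb E|U(\lambda)|^2=\int_0^1\!\!\int_0^1\exp\big(-\tfrac12\lambda^2|u-v|^{2H}\big)\,du\,dv\ge c\lambda^{-1/H}.$$

Now let $t_1<t_2<t_3<t_4$, and consider $\sum\pm w(t_l)$ with two signs of each kind. Conditioning on $\mathcal F_{t_3}$ shows that its variance is at least $c(t_4-t_3)^{2H}$. The sum depends only on increments of $w$, so by time reversal the variance is also at least $c(t_2-t_1)^{2H}$. Hence $\mathbb E|U(\lambda)|^4\le C\lambda^{-2/H}$.

By the Paley–Zygmund inequality, $\mathbb P\big(|U(\lambda_k)|\ge c\lambda_k^{-1/(2H)}\big)\ge c$ for all $k$. With positive probability, infinitely many of these events occur. For such $k$, when large, the modulus of (19) is at least $ck^{-2}\varepsilon_k^\kappa$, which exceeds $\varepsilon_k^\kappa/|\log\varepsilon_k|$. ■

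**Remark.** The exponent 2 cannot be exceeded for any drift class. For the smooth choice $\beta(y_1)=\exp(iy_1)$, the same computation gives the error $m(1)U(1)$, where $\operatorname{Re}m(1)=\frac12\varepsilon(\varepsilon+\delta)+O(\varepsilon^3)$. These lower bounds concern one step from chosen starting paths. We do not claim a lower bound along a whole orbit.

## 4. APPLICATIONS

**Example 1.** Take $d=1$ and $x=0$, and remove the noise. Let $b(y)=|y|^{1+p}$ near $0$, where $0<p<1$. The solution is $X=0$. Newton's step from the constant path $\varepsilon$ solves

$$X_1'=(1+p)\varepsilon^pX_1-p\,\varepsilon^{1+p},$$

so that $|X_1(1)|\ge p\,\varepsilon^{1+p}$. The order $1+p$ of [2] is therefore attained.

Next let $b(y)=y\sin\log|y|$ near $0$, which is Lipschitz. For $\varepsilon=\exp(-2\pi k)$ the step is $X_1'=X_1-\varepsilon$, so that $|X_1(1)|>\varepsilon$. The error grows, however close the starting path is.

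Extend either drift to a bounded Lipschitz function and add any nonzero multiple of Brownian motion. By Theorem 1, Newton's method then converges almost surely with R-order two.

**Example 2.** Let $b$ be autonomous and satisfy the hypotheses of Theorem 2. Put $h=1/N$ and $\underline t=h\lfloor t/h\rfloor$. On paths that are linear between the grid points, Euler's scheme for (1) is the equation $F_h(\psi)=0$, where

$$F_h(\psi)=\psi-x-\int b\big((W+\psi)(\underline t)\big).$$

Fix $0<\alpha<\bar s\min\{H,\frac12\}$. Run (11) with its integrand evaluated at $\underline t$, and with

$$\delta_n=\|F_h(\phi_n)\|+h^\alpha.$$

A round consists of $(d+1)N$ evaluations of $b$, which can be made simultaneously, and one linear recurrence. Iterations of this kind are used for parallel computation in time [12].

*For almost every path of $W$ there are $h_0$ and $n_1$ such that, for all $h<h_0$ and every piecewise linear starting path,*

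$$\|\phi_n-\phi\|\le4h^\alpha\qquad\text{whenever }n\ge n_1+\log_\rho\log N.$$

To prove this, choose $\alpha'$ with $\alpha<\alpha'<\bar s\min\{H,\frac12\}$. Let $z=\phi_n-\phi$ satisfy $\|z\|\le R$, and put $Y=W+\phi_n$. The Hölder continuity of $W$ gives

$$|b(Y(t)+y)-b(Y(\underline t)+y)|\le Ch^{\alpha'}\qquad\text{for all }y.$$

By (14), $\delta=\delta_n$ is therefore comparable to $\|z\|+h^\alpha$ for small $h$. In particular, Step 2 of the proof of Theorem 2 applies to this $\delta$, and so does (18) when $\delta\le\frac12$.

The new error satisfies (16) with an additional term $\int\zeta$ on the right. We have $|J|\le C/\delta$ and $|J(t)-J(\underline t)|\le Ch^{\alpha'}/\delta$. Also $z^+-z$ varies by at most $h^{1/2}\|z^+-z\|$ over a grid interval. Hence

$$\sup|\zeta|\le Ch^{\alpha'}\big(1+\delta^{-1}\|z^+-z\|\big)\le Ch^{\alpha'}+Ch^{\alpha'-\alpha}\|z^+\|.$$

For small $h$ the last term can be absorbed. Steps 3 and 5 then give

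$$\|z^+\|_*\le\tfrac23\|z\|_*+Ch^{\alpha'},\qquad\|z^+\|\le C\delta^\rho|\log\delta|^\nu+Ch^{\alpha'}\quad(\delta\le\tfrac12).$$

Step 4 holds with $F_h$ in place of $F$, so the errors remain in a fixed ball.

Put $r_n=\|\phi_n-\phi\|+h^\alpha$. By the first inequality, $r_n$ falls below any prescribed level after a number $n_1$ of rounds that is independent of $h$, provided $h$ is small. By the second, we then have $r_{n+1}\le\max\{\omega(r_n),4h^\alpha\}$, with a larger constant in $\omega$. Lemma 1 gives $r_{n_1+k}\le\max\{\exp(-\rho^k),4h^\alpha\}$, which proves the claim.

We have not tried to optimize $\alpha$. Even so, accuracy $\varepsilon$ is reached in $\log_\rho\log(1/\varepsilon)+O(1)$ rounds, with $N=O(\varepsilon^{-1/\alpha})$ and an exponent $\alpha$ that does not depend on $d$. By contrast, Picard's iteration can have error $1/n!$ after $n$ rounds even for a linear drift.
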